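# Fully Coupled FBSΔEs: A Converse to the Monotonicity Condition and Its LQ Counterpart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider fully coupled forward-backward stochastic difference equations (FBSΔEs) whose terminal map has slopes in an open convex set $\mathcal K$ of $n\times n$ matrices. Unique solvability forces each slope $S$ of the diffusion in $z$ to satisfy $\det(I-SP)\neq0$ for all $P\in\mathcal K$. Assuming that these $S$ form a set with nonempty interior, we prove that this necessary condition is sufficient on short horizons if and only if it is a monotonicity condition for a quadratic form of signature $(n,n)$. In every other case uniqueness fails with two coin tosses, and with Brownian noise on every interval. For linear-quadratic (LQ) problems with indefinite weights and controlled volatility, we prove the counterpart for bounded convex sets of symmetric terminal weights: the condition must be that of an order interval. We also give a dimension-free quantitative converse for weak coupling in a general norm with Brownian noise, and a one-step converse for the generator with Gaussian noise.

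## 1 Introduction

A coupled forward-backward stochastic differential equation (FBSDE) with Lipschitz coefficients need not be solvable (Antonelli, 1993). If the diffusion depends on $Z$, this can happen on arbitrarily short intervals (Ma and Yong, 1999). The two standard remedies are weak coupling in the Euclidean norm and the monotonicity conditions of Hu and Peng (1995) and Peng and Wu (1999). Both are sign conditions on a quadratic form of the increments, as are the bridges of Yong (1997) and the monotonicity inequalities of Yu (2022).

In discrete time, Xu, Zhang and Xie (2018) treated linear systems, and Ji and Liu (2024) treated monotone nonlinear ones. Niu, Meng, Li and Tang (2024) proved unique solvability under domination-monotonicity conditions. Their system, written with a step size $h>0$, is

$$
\begin{cases}
x_{k+1}=x_k+h\,b(k,\theta_k)+\sqrt h\,\sigma(k,\theta_k)w_k,\\
y_k=y'_{k+1}-h\,f(k,\theta_k),\qquad k=0,\dots,N-1,\\
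x_0=\Lambda(y_0),\qquad y_N=\Phi(x_N).
\end{cases}\tag{1}
$$

Here $x_k,y_k\in\mathbb R^n$, $\theta_k=(x_k,y'_{k+1},z'_{k+1})$, and

$$y'_{k+1}=\mathbb E[y_{k+1}\mid\mathcal F_{k-1}],\qquad z'_{k+1}=h^{-1/2}\,\mathbb E[y_{k+1}w_k\mid\mathcal F_{k-1}].$$

The Brownian counterpart, with coefficients evaluated at $(t,X_t,Y_t,Z_t)$, is

$$dX=b\,dt+\sigma\,dW,\quad dY=f\,dt+Z\,dW,\quad X_0=\Lambda(Y_0),\quad Y_T=\Phi(X_T).\tag{2}$$

This paper asks whether the quadratic form is a convenience of the proofs or is forced by the equations. We begin with an example. Consider the special case

$$x_{k+1}=x_k+S_k\,\mathbb E[y_{k+1}w_k\mid\mathcal F_{k-1}]\,w_k,\quad y_k=y'_{k+1},\quad x_0=0,\quad y_N=Gx_N,\tag{3}$$

which does not depend on $h$. Let $n=N=2$, let $w_0,w_1$ be independent fair signs, and put

$$S_0=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad S_1=\begin{pmatrix}0&1\\0&-1\end{pmatrix},\qquad G=\begin{cases}S_0/2,&w_1=1,\\ S_1/2,&w_1=-1.\end{cases}$$

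In the maximum norm, the Lipschitz constants of the diffusion and the terminal map have product $1/2$. In the Euclidean norm, any product below $1$ would give uniqueness. Nevertheless, (3) has the nonzero solution

$$y_0=0,\quad x_1=w_0(1,1),\quad y_1=w_0(1,0),\quad x_2=w_0(1+w_1,1-w_1),\quad y_2=w_0(1,w_1).$$

To state the general question, let the slopes of $\Phi$ range over an open convex set $\mathcal K$. For $N=1$ and $G=P$, system (3) reduces to $z'_1=PS_0z'_1$. The largest set of diffusion slopes one can hope to allow is therefore

$$\mathcal K^\circ=\{S\in\mathbb R^{n\times n}:\ \det(I-SP)\neq0\ \text{for all }P\in\mathcal K\}.$$

We call its elements *compatible* with $\mathcal K$. In dimension one, Ma, Wu, Zhang and Zhang (2015) obtained short-time solvability from conditions that keep the product of the two slopes away from $1$. In higher dimensions, Euclidean weak coupling and monotonicity both allow every compatible slope. Which other conditions do?

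The answer is none, provided that $\mathcal K^\circ$ has nonempty interior. Our results relate to earlier work as follows.

(i) The results of Niu et al. (2024), and the later ones of Ma, Li and Meng (2025), Chen and Zhang (2026), Zheng, Meng and Tang (2026) and Keyworth (2026), give sufficient conditions. Theorem 1 is a converse. Compatibility suffices for short-time solvability exactly when it is monotonicity for a quadratic form.

(ii) Riccati criteria decide whether one given linear system is solvable. Theorem 1 classifies conditions on whole families of nonlinear systems, in every dimension, for both (1) and (2).

(iii) Theorem 2 shows, for one step with Gaussian noise, that the monotonicity inequality for the generator is also necessary up to a weight. Theorem 3 shows that, with Brownian noise, the weak-coupling threshold of a norm is at most an absolute constant divided by its distance from a Euclidean norm.

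(iv) Hamiltonian systems have symmetric slopes, so they admit fewer counterexamples and need a different argument. Theorem 4 classifies the bounded open convex sets of terminal weights in this case.

Our geometric Lemma 2 is related to the theorems of Marchaud (1936) and Buekenhout (1969) on sets of order two in projective space. We give a direct analytic proof. Van Limbeek and Zimmer (2019) proved a rigidity theorem for convex domains in Grassmannians under a cocompact group action, which is absent here. Martingales with increments in a prescribed cone, and the link between differential subordination and Kwapień's theorem, come from Burkholder (1991).

Section 2 contains the notation and two geometric lemmas. Section 3 proves the converse theorems, Section 4 treats LQ problems, and Section 5 concludes.

## 2 Notations and Preliminaries

A *noise* is a real sequence $(w_k)$ with $\mathbb E[w_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[w_k^2\mid\mathcal F_{k-1}]=1$. Here $\mathcal F_k=\sigma(w_0,\dots,w_k)$ and $\mathcal F_{-1}$ is trivial. *Coin noise* means independent fair signs. A solution of (1) is square integrable, with $(x_k,y_k)$ measurable for $\mathcal F_{k-1}$. In (2), $W$ is a scalar Brownian motion with its augmented filtration, and solutions are adapted and square integrable.

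We use the following notation.

- $V=\mathbb R^n\times\mathbb R^n$, and $\mathbb S^n$ is the space of symmetric matrices with its usual order.
- $\operatorname{gr}P=\{(x,Px):x\in\mathbb R^n\}$ and $\operatorname{gr}^*S=\{(Sy,y):y\in\mathbb R^n\}$. The same notation applies to nonlinear maps.
- $\mathcal C(\mathcal K)=\{(x,Px):x\ne0,\ P\in\mathcal K\}$.
- A hat denotes the difference of two values, as in $\hat x=x-\bar x$ and $\hat\Phi=\Phi(x)-\Phi(\bar x)$.
- $\|(x,y)\|_*^2=\max_k\mathbb E|(x_k,y_k)|^2+h\sum_k\mathbb E|z'_{k+1}|^2$. For (2), use a supremum and an integral.

If $\mathcal K$ is open in $\mathbb R^{n\times n}$ or in $\mathbb S^n$, then $\mathcal C(\mathcal K)$ is open. Moreover, $S\in\mathcal K^\circ$ if and only if $\operatorname{gr}^*S$ misses $\mathcal C(\mathcal K)$.

**Lemma 1.** *Let $\mathcal K\subset\mathbb R^{n\times n}$ be nonempty, open and convex. The union of the spaces $\operatorname{gr}^*S$, $S\in\mathcal K^\circ$, is dense in $V\setminus\mathcal C(\mathcal K)$.*

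**Proof.** Let $(x,y)\notin\mathcal C(\mathcal K)$. If $x=0$, take $S=0$. Otherwise $y$ lies outside the open convex set $\mathcal Kx$, so some $a\neq0$ satisfies $\langle a,Px\rangle>\langle a,y\rangle$ for all $P\in\mathcal K$. Replacing $y$ by $y-\delta a$ with $\delta>0$ arbitrarily small, we may assume $\langle a,y\rangle\ne0$. Put $S=xa^\top/\langle a,y\rangle$. Then $Sy=x$ and

$$\det(I-SP)=1-\frac{\langle a,Px\rangle}{\langle a,y\rangle}\neq0.\qquad\blacksquare$$

**Lemma 2.** *Let $V=E\oplus F$ with $\dim E,\dim F\ge2$. Let $\mathcal C\subset V\setminus\{0\}$ be open and invariant under multiplication by nonzero reals, and let $\mathcal D$ be the interior of $V\setminus\mathcal C$. Suppose that $E\setminus\{0\}\subset\mathcal C$, that $F\setminus\{0\}\subset\mathcal D$, and that*

$$e+d,\ e-d\in\mathcal C\quad\Longrightarrow\quad e\in\mathcal C\ \text{ or }\ d\in\mathcal C.\tag{4}$$

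*Then $\mathcal C=\{q>0\}$ for a quadratic form $q$ that is positive definite on $E$ and negative definite on $F$.*

**Proof.** *Step 1: directional convexity.* Call a set convex along $d$ if it meets each line of direction $d$ in an interval. We claim:

- (C1) $\mathcal C$ is convex along every nonzero $d\notin\mathcal C$.
- (C2) $V\setminus\mathcal C$ is convex along every $d\in\mathcal C$.
- (C3) $\mathcal D$ is convex along every nonzero $d\notin\mathcal D$.

By (4), the intersections in (C1) are open and midpoint convex, hence intervals. Consequently no projective line contains four points that lie alternately inside and outside $\mathcal C$ in cyclic order: send one outside point to infinity and apply (C1). This gives (C2).

If (C3) failed, there would be $e,d\in\overline{\mathcal C}$ and $s,t>0$ with $e-sd,\ e+td\in\mathcal D$. Moving $e$ and $d$ slightly into $\mathcal C$ would contradict (C2).

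*Step 2: a regular boundary point.* For $x\in E\setminus\{0\}$, the set $\{y\in F:x+y\in\mathcal C\}$ is open and convex by (C1). By compactness of the unit spheres, it lies between the centred balls of radii $r|x|$ and $R|x|$, where $r,R>0$ do not depend on $x$. Let $\varphi(x,\cdot)$ be its Minkowski functional. Then

$$x+y\in\mathcal C\iff\varphi(x,y)<1,\qquad \varphi(sx,ty)=\frac ts\,\varphi(x,y)\quad(s,t>0).$$

For $y\ne0$, the function $1/\varphi(\cdot,y)$ is the Minkowski functional of $\{x\in E:x+y\notin\mathcal C\}$, which is convex by (C2). These two functionals have Lipschitz constants at most $1/(r|x|)$ and $R/|y|$. Hence $\varphi$ is locally Lipschitz where $x,y\ne0$.

By homogeneity, $\{\varphi=1\}$ is Lebesgue null and $V\setminus\mathcal C=\overline{\mathcal D}$. Rademacher's theorem and homogeneity give a point $v$ with $\varphi(v)=1$ at which $\varphi$ is differentiable. Note that $v\notin\mathcal C\cup\mathcal D$. The functional $\xi=-D\varphi(v)$ is nonzero and vanishes at $v$. Furthermore,

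$$\xi(u)>0\quad\Longrightarrow\quad v+su\in\mathcal C\ \text{ and }\ v-su\in\mathcal D\ \text{ for small }s>0.\tag{5}$$

*Step 3: projection from $v$.* Choose $o$ with $\xi(o)=1$, and write $\ker\xi=A\oplus\mathbb Rv$. By (C1), (C3) and (5), there are real functions $g_-\le g_+$ on $A$ such that

$$o+a+tv\in\mathcal C\iff t>g_+(a),\qquad o+a+tv\in\mathcal D\iff t<g_-(a).$$

The function $g_+$ is upper semicontinuous and $g_-$ is lower semicontinuous, so both are locally bounded. They agree almost everywhere by Fubini's theorem.

For $a\in A\setminus\{0\}$, the line $a+\mathbb Rv$ cannot meet both $\mathcal C$ and $\mathcal D$. Otherwise, after changing the sign of $a$ if necessary, we would have $a+t_1v\in\mathcal C$ and $a+t_2v\in\mathcal D$ with $t_1<t_2$. Adding $so$ with $s>0$ small would give the contradiction

$$t_1/s>g_+(a/s)\ge g_-(a/s)>t_2/s.$$

If this line misses $\mathcal C$, then (C1) shows that $g_+$ is convex on every line of direction $a$. If it misses $\mathcal D$, then (C3) shows that $g_-$ is concave on every such line.

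Let $g$ be the convolution of $g_\pm$ with a smooth, compactly supported probability density. We have proved that

$$\text{for each }a\in A,\text{ the function }u\mapsto D^2g(u)[a,a]\text{ does not change sign.}\tag{6}$$

*Step 4: $g$ is quadratic.* Since $\dim E\ge2$, there is a nonzero vector $a+t_0v\in E\cap\ker\xi$. Here $a\ne0$, because $v\notin\mathcal C$. Choose $\delta>0$ with $a+(t_0\pm\delta)v\in\mathcal C$. For large $|s|$, uniformly for $u$ in bounded sets, openness gives

$$g_+(u+sa)<t_0s-\delta|s|.$$

Thus $g(sa)+g(-sa)\to-\infty$, and $D^2g(u_1)[a,a]<0$ for some $u_1$. The same argument with $F$ gives $u_2$ and $a'$ with $D^2g(u_2)[a',a']>0$. By (6), the form $H_0=D^2g(u_1)+D^2g(u_2)$ is indefinite.

Again by (6), each form $H=D^2g(u)$ is nonnegative on $\{H_0>0\}$ and nonpositive on $\{H_0<0\}$. Take any $a_\pm$ with $H_0(a_+)>0>H_0(a_-)$. The polynomial $s\mapsto H_0(a_++sa_-)$ has two simple real roots, and $H(a_++sa_-)$ vanishes at both. The two polynomials are therefore proportional, so

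$$H(a_+)/H_0(a_+)=H(a_-)/H_0(a_-).$$

It follows that $D^2g(u)=\lambda(u)H_0$ for a smooth function $\lambda$. Symmetry of third derivatives gives

$$D\lambda[a]\,H_0[a',\cdot]=D\lambda[a']\,H_0[a,\cdot]\qquad\text{for all }a,a'\in A.$$

Since $H_0$ has rank at least two, $D\lambda=0$. Hence $g$ is a polynomial of degree at most two.

*Step 5: the form.* Letting the mollifier shrink, we find that $g_\pm$ equal a polynomial $p$ of degree at most two almost everywhere. Define the quadratic form

$$q(so+a+tv)=st-s^2p(a/s).$$

Up to null sets, $\mathcal C=\{q>0\}$ and $\mathcal D=\{q<0\}$. These sets are open, so $q\ge0$ on $\mathcal C$ and $q\le0$ on $\overline{\mathcal D}=V\setminus\mathcal C$. An indefinite form takes both signs near each of its zeros. Hence $\mathcal C=\{q>0\}$ and $\mathcal D=\{q<0\}$. ∎

## 3 FBSΔEs with Compatibility Conditions

We make the following assumptions on the coefficients of (1), and their obvious analogues for (2).

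**Assumption 1.** The map $\Lambda$ is deterministic, $\Phi(x)$ is $\mathcal F_{N-1}$-measurable, and $(b,\sigma,f)(k,\theta)$ is $\mathcal F_{k-1}$-measurable. All are $L$-Lipschitz, and $\mathbb E[\mathrm I]<\infty$, where

$$\mathrm I=|\Lambda(0)|^2+|\Phi(0)|^2+h\sum_k|(b,\sigma,f)(k,0)|^2.$$

**Assumption 2.** For a given compact set $\mathcal K_0\subset\mathcal K$, the following hold almost surely.

(i) Every increment of $\Phi$ satisfies $\hat\Phi=P\hat x$ for some $P\in\mathcal K_0$.

(ii) Every increment of $\sigma$ in $z$ alone satisfies $\hat\sigma=S\hat z$ for some $S\in\mathcal K^\circ$.

(iii) Every increment of $\Lambda$ satisfies $\hat\Lambda=S\hat y$ for some $S\in\mathcal K^\circ$.

We now state the main result.

**Theorem 1.** *Let $\mathcal K\subset\mathbb R^{n\times n}$ be nonempty, open and convex. Suppose that $\mathcal K^\circ$ has nonempty interior, as it does whenever $\mathcal K$ is bounded. The following are equivalent.*

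*(a) For $N=2$ and coin noise, (3) has only the zero solution whenever $S_0,S_1\in\mathcal K^\circ$ and $G=G(w_1)$ takes values in $\mathcal K$.*

*(b) For some $T>0$, the FBSDE*

$$dX=S_tZ\,dW,\quad dY=Z\,dW,\quad X_0=0,\quad Y_T=GX_T\tag{7}$$

*has only the zero solution whenever $S$ is a deterministic $\mathcal K^\circ$-valued step function and $G$ is $\mathcal F_T$-measurable with at most two values, both in $\mathcal K$.*

*(c) There is a quadratic form $q$ of signature $(n,n)$ with $\mathcal C(\mathcal K)=\{q>0\}$. In particular,*

$$q(x,Px)>0\quad(P\in\mathcal K,\ x\ne0),\qquad \mathcal K^\circ=\{S:\ q(Sz,z)\le0\text{ for all }z\}.$$

*(d) For every $L$ and every compact $\mathcal K_0\subset\mathcal K$, there are $T_0,C>0$ with the following property. Under Assumptions 1 and 2, for any noise and $Nh\le T_0$, system (1) has a unique solution, and*

$$\|(x,y)\|_*^2\le C\,\mathbb E[\mathrm I].\tag{8}$$

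*The same holds for (2) when $T\le T_0$.*

**Remark 1.** A linear change of variables turns any form of signature $(n,n)$ into $\langle x,y\rangle$. This is the pairing of the classical monotonicity condition, for which $\mathcal K=\{P:P+P^\top>0\}$. The form $|x|^2-|y|^2$ gives Euclidean weak coupling.

We first prove sufficiency. The argument is the usual contraction argument, carried out in coordinates that diagonalize $q$.

**Lemma 3.** *Let $q$ have signature $(n,n)$, with $q(0,y)\le0$ for all $y$. Suppose that Assumption 1 holds and that, for some $\mu>0$,*

$$q(\hat x,\hat\Phi)\ge\mu|\hat x|^2,\qquad q(\hat\sigma,\hat z)\le0,\qquad q(\hat\Lambda,\hat y)\le0,\tag{9}$$

*where $\hat\sigma$ is an increment in $z$ alone. Then the conclusions of Theorem 1(d) hold, with $T_0$ and $C$ depending only on $q,\mu,L$.*

**Proof.** Choose linear coordinates $(\alpha,\beta)$ on $V$ with $q=|\alpha|^2-|\beta|^2$.

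On $\operatorname{gr}^*\Lambda$ we have $|\hat\alpha|\le|\hat\beta|$. The map $y\mapsto\beta(\Lambda(y),y)$ is therefore continuous, injective and proper. By invariance of domain it is onto. Thus $\operatorname{gr}^*\Lambda$ is the graph of a 1-Lipschitz map from $\beta$ to $\alpha$. The same holds for $\operatorname{gr}^*\sigma(k,x,y,\cdot)$ and for $\{0\}\times\mathbb R^n$.

Likewise, $\operatorname{gr}\Phi$ is the graph of a $\rho$-Lipschitz map from $\alpha$ to $\beta$, with $\rho=\rho(q,\mu,L)<1$. These new maps inherit the measurability of the old ones, and their values at zero are bounded by a constant times the old values at zero.

Every square-integrable, $\mathcal F_{N-1}$-measurable vector $M$ has the orthogonal decomposition

$$M=\mathbb EM+\sqrt h\sum_km_kw_k+M^\perp,\qquad m_k=h^{-1/2}\,\mathbb E[Mw_k\mid\mathcal F_{k-1}].\tag{10}$$

Fix a square-integrable input $(x,y)$ with the measurability required of a solution. Insert it in $b$, in $f$, and in the first two arguments of $\sigma$. Put $R_k=h\sum_{j<k}(b,f)(j,\theta_j)$. Solutions of the resulting system are exactly the processes $\mathbb E[M\mid\mathcal F_{k-1}]+R_k$ for which

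$$\mathbb EM\in\operatorname{gr}^*\Lambda,\quad m_k\in\operatorname{gr}^*\sigma(k,x_k,y'_{k+1},\cdot),\quad M^\perp\in\{0\}\times\mathbb R^n,\quad M+R_N\in\operatorname{gr}\Phi.$$

By (10), the first three conditions express $\alpha(M)$ as a 1-Lipschitz function of $\beta(M)$ in $L^2$. The last expresses $\beta(M)$ as a $\rho$-Lipschitz function of $\alpha(M)$. Banach's theorem gives a unique $M$. Denote the resulting process by $\mathcal T(x,y)$.

If $\|\alpha(\zeta_1)\|_2\le\|\beta(\zeta_1)\|_2$ and $\|\beta(\zeta_2)\|_2\le\rho\|\alpha(\zeta_2)\|_2$, the triangle inequality gives

$$\|\zeta_1\|_2+\|\zeta_2\|_2\le C\|\zeta_1-\zeta_2\|_2.\tag{11}$$

For two inputs, let $\gamma_k$ be the change in $\sigma$ caused by changing its first two arguments. Apply (11) to

$$\zeta_1=\hat M-\sqrt h\sum_k(\gamma_k,0)w_k,\qquad \zeta_2=\hat M+\hat R_N.$$

For $Nh\le1$, the Lipschitz conditions and the Cauchy–Schwarz inequality give

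$$\|\mathcal T(x,y)-\mathcal T(\bar x,\bar y)\|_*^2\le C\Big(\max_k\mathbb E|\hat R_k|^2+h\sum_k\mathbb E|\gamma_k|^2\Big)\le CNh\,\|(\hat x,\hat y)\|_*^2.$$

Thus $\mathcal T$ is a contraction when $Nh$ is small. For the zero input, apply (11) after subtracting the values of $\Lambda,\sigma,\Phi$ at zero. This gives $\|\mathcal T(0)\|_*^2\le C\,\mathbb E[\mathrm I]$, and hence (8).

For (2), the martingale representation theorem replaces (10), with $M^\perp=0$. The rest of the proof is unchanged. ∎

**Proof of Theorem 1.** Put $\mathcal C=\mathcal C(\mathcal K)$.

Assume (c). Assumption 2 and compactness of $\mathcal K_0$ imply (9). Also $q(0,y)\le0$, because $0\in\mathcal K^\circ$. Lemma 3 gives (d).

Next, (d) implies (a), because (3) does not depend on $h$. It implies (b) for every $T$ by Brownian scaling.

Now assume (a) or (b). We claim that (4) holds. Otherwise there are $e,d\notin\mathcal C$ with $e\pm d\in\mathcal C$. By Lemma 1 and openness of $\mathcal C$, we may assume that

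$$e\in\operatorname{gr}^*S_0,\qquad d\in\operatorname{gr}^*S_1,\qquad e\pm d\in\operatorname{gr}P_\pm,$$

where $S_0,S_1\in\mathcal K^\circ$ and $P_\pm\in\mathcal K$. With $G(\pm1)=P_\pm$, the process

$$(x_0,y_0)=0,\qquad(x_1,y_1)=w_0e,\qquad(x_2,y_2)=w_0(e+w_1d)\tag{12}$$

is a nonzero solution of (3). So (a) fails.

For any $T>0$, put $\varepsilon=\operatorname{sign}(W_T-W_{T/2})$ and $G=P_\varepsilon$. Use $S_0$ before $T/2$ and $S_1$ afterwards. Then

$$(X_t,Y_t)=\begin{cases}W_t\,e,&t\le T/2,\\ W_{T/2}\big(e+\mathbb E[\varepsilon\mid\mathcal F_t]\,d\big),&t\ge T/2\end{cases}$$

is a nonzero square-integrable solution of (7). So (b) fails too, and the claim is proved.

If $n\ge2$, take $E=\operatorname{gr}P$ with $P\in\mathcal K$, and $F=\operatorname{gr}^*S$ with $S$ interior to $\mathcal K^\circ$. Then $V=E\oplus F$. Every vector close to a given nonzero vector of $F$ lies on a compatible graph, so $F\setminus\{0\}\subset\mathcal D$. Lemma 2 gives (c).

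If $n=1$, then $\mathcal K$ is an interval $(p_-,p_+)\ne\mathbb R$. Take $q=(y-p_-x)(p_+x-y)$, replacing the factor with an infinite endpoint, if there is one, by $x$. ∎

**Remark 2.** When (c) fails, existence fails as well. The two-step system is a singular square linear system for $y_2$, so it has no solution for some terminal condition $y_2=Gx_2+\eta$.

Uniqueness also fails with deterministic smooth coefficients. Put

$$\Phi(x)=P_-x+\chi(x)(P_+-P_-)x,$$

where $\chi$ is a smooth, compactly supported cutoff with values in $[0,1]$, equal to $1$ near zero, and with $\sup|x||\nabla\chi(x)|$ small. Then $D\Phi$ stays in a compact convex subset of $\mathcal K$. Choose $a$ with $2a$ outside the support of $\chi$, and take $h=1$, $b=f=0$, $x_0=a$ and

$$\sigma(0,z)=S_0z,\qquad\sigma(1,z)=-a+S_1\big(z+\tfrac12\Phi(2a)\big).$$

One solution has $x_1=a$ and $x_2=a-aw_1$. Adding any small multiple of (12) gives another.

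**Remark 3.** Convexity of $\mathcal K$ is no restriction if uniqueness for (3) is required for every $N$. Append steps with $S_k=0$. These replace $G$ by averages with dyadic weights, which fill the convex hull of an open set. Hence $(\operatorname{conv}\mathcal K)^\circ=\mathcal K^\circ$, and Theorem 1 applies to $\operatorname{conv}\mathcal K$.

Theorem 1 determines the pairing. We next show that, for the pairing $\langle x,y\rangle$, the inequality for the full generator is also forced. For $N=h=1$ and $\theta=(x,y,z)$, write $\mathsf B(\theta)=x+b(\theta)$ and $\mathsf F(\theta)=f(\theta)-y$.

**Theorem 2.** *Let $N=h=1$, let $w_0$ be standard Gaussian, and let $b,\sigma,f$ be deterministic and Lipschitz. Suppose that (1) has at most one solution whenever $-\Lambda$ and $\Phi$ are affine, uniformly strongly monotone, and satisfy Assumption 1 for some $L$. Then at every differentiability point of $(b,\sigma,f)$ there is $t\in[0,1]$ such that*

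$$t\langle D\mathsf F\,\hat\theta,\hat x\rangle+(1-t)\big(\langle D\mathsf B\,\hat\theta,\hat y\rangle+\langle D\sigma\,\hat\theta,\hat z\rangle\big)\le0\qquad\text{for all }\hat\theta.\tag{13}$$

For $t=1/2$, this is the differential form of the generator inequality of Niu et al. (2024), without its domination terms. Any $t\in(0,1)$ reduces to $1/2$ by rescaling $y_1$.

**Proof.** We use two facts. First, if $\langle u,u'\rangle>0$, some matrix $cI+J$, with $c>0$ and $J$ skew, sends $u$ to $u'$. Second, if two quadratic forms are never both negative, some convex combination of them is nonnegative (Yuan, 1990).

Suppose no $t$ satisfies (13). By the second fact and differentiability, there are two points $\theta,\bar\theta$ whose increments satisfy

$$\langle\hat{\mathsf F},\hat x\rangle>0,\qquad\langle\hat{\mathsf B},\hat y\rangle+\langle\hat\sigma,\hat z\rangle>0.$$

By the first fact, there is an admissible $\Lambda$ with $\Lambda(-\mathsf F(\theta))=x$ and $\Lambda(-\mathsf F(\bar\theta))=\bar x$.

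Put $p(w)=\hat{\mathsf B}+\hat\sigma w$. Let $\mathcal H$ be the convex cone of all pairs

$$\big(\mathbb E[G(w_0)p(w_0)],\ \mathbb E[w_0G(w_0)p(w_0)]\big),$$

where $G$ is bounded and measurable, with uniformly positive definite symmetric part.

Let $(\lambda_0,\lambda_1)$ belong to the dual cone of $\mathcal H$. Localizing $G$ in $w$ and using the first fact, we obtain $\lambda_0+\lambda_1w=c(w)p(w)$ with $c(w)\ge0$, wherever $p(w)\ne0$. If $\hat\sigma=0$, then $c$ is nonnegative and affine on $\mathbb R$, hence constant. Otherwise, take the inner product with $\hat\sigma$. We obtain an affine function whose sign never opposes that of the nonconstant affine function $\langle\hat\sigma,p(w)\rangle$. The two are proportional, so $c$ is again constant.

The dual cone is thus the ray through $(\hat{\mathsf B},\hat\sigma)$. By convexity, $\mathcal H$ contains the corresponding open half-space, and so contains $(\hat y,\hat z)$. Take a $G$ that produces this pair, and set

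$$\Phi(u)=G(w_0)\big(u-\mathsf B(\bar\theta)-\sigma(\bar\theta)w_0\big)+\bar y+\bar zw_0.$$

Both $\theta$ and $\bar\theta$ now give solutions of (1), a contradiction. ∎

Finally, we ask whether a non-Euclidean condition can be repaired by a safety margin. Let $\|\cdot\|$ be a norm on $\mathbb R^n$, and let $\mathfrak d$ be its Banach–Mazur distance from the Euclidean norm. Let $c_*$ be the supremum of all $c$ such that (7) has only the zero solution for all predictable $S$ and $\mathcal F_T$-measurable $G$ with operator norms $\|S_t\|\le c$ and $\|G\|\le1$.

**Theorem 3.** *We have $c_*=1$ if and only if the norm comes from an inner product. In general, for an absolute constant $C$,*

$$\mathfrak d^{-2}\le c_*\le\min\{1,\ C\,\mathfrak d^{-1}\}.$$

**Proof.** The choice $S=G=I$ shows that $c_*\le1$. In a suitable Euclidean norm, $G$ and $S_t$ have operator norms at most $\mathfrak d$ and $c\mathfrak d$. If $c\mathfrak d^2<1$, apply Lemma 3 with $q=\lambda^2|x|^2-|y|^2$, where $\mathfrak d<\lambda<1/(c\mathfrak d)$, and use Brownian scaling. This proves the lower bound.

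For $\mathcal K=\{\|P\|<1\}$, the Hahn–Banach theorem gives $\mathcal C(\mathcal K)=\{\|y\|<\|x\|\}$ and $\mathcal K^\circ=\{\|S\|\le1\}$. If $c_*=1$, rescaling $X$ shows that Theorem 1(b) holds. By (c), the section $\{y:\|y\|<\|x\|\}$ is an ellipsoid for $x\ne0$. The norm therefore comes from an inner product.

For the upper bound, let $\mathsf T$ and $\mathsf C$ be the best constants in

$$\mathsf C^{-2}\sum_i\|u_i\|^2\le\mathbb E\Big\|\sum_ig_iu_i\Big\|^2\le\mathsf T^2\sum_i\|u_i\|^2,$$

where the $g_i$ are independent standard Gaussians. Kwapień's theorem states that $\mathfrak d\le\mathsf{TC}$ (Kwapień, 1972; Pisier, 1986).

Normalize a family by $\sum\|u_i\|^2=1$, and represent it by the step function equal to $u_i/\|u_i\|$ on an interval of length $\|u_i\|^2$. Nearly extremal families then give step functions $\xi,\zeta$ on $[0,1]$, of norm one, such that $U=\int\xi\,dW$ and $U'=\int\zeta\,dW$ satisfy

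$$a/a'\ge\mathfrak d/4,\qquad\text{where }a^2=\mathbb E\|U\|^2,\quad a'^2=\mathbb E\|U'\|^2.$$

For an absolute constant $C_0$, centred Gaussian vectors satisfy

$$\sup_u\mathbb P(\|u+U\|\le r)\le C_0r/a,\qquad\mathbb E\exp(\|U'\|/a')\le C_0.\tag{14}$$

The first inequality follows from Anderson (1955), Latała (1999) and the equivalence of Gaussian moments. The second follows from Gaussian concentration.

Split $[0,T)$ into infinitely many consecutive intervals. On the $j$th interval, integrate rescaled copies of $(c\xi,\zeta)$ so that the increment is $2^j(cU_j,U'_j)$, where the pairs $(U_j,U_j')$ are independent copies of $(U,U')$. Let $(X^j,Y^j)$ be the partial sums, and put

$$\tau=\inf\{j\ge1:\|Y^j\|<\|X^j\|\}.$$

By (14) and Chernoff's bound, there is an absolute constant $C_1$ such that, with probability at least $1-8^{-j}$,

$$\sum_{i\le j}2^{-i}\|Y^i\|\le2\sum_{i\le j}\|U_i'\|\le C_1a'j.$$

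On this event, $\tau>j$ forces $2^{-i}\|X^i\|\le2C_1a'$ for at least $j/2$ indices $i\le j$. Given the past, each such inequality has probability at most $p=8C_0C_1/(c\mathfrak d)$. If $c\mathfrak d\ge2^{11}C_0C_1$, then

$$\mathbb P(\tau>j)\le8^{-j}+2^jp^{j/2}\le2\cdot8^{-j}.$$

Hence $\mathbb E4^\tau<\infty$, and the martingale stopped after interval $\tau$ is square integrable and nonzero.

Norming functionals give rank-one matrices $S_t$ of norm $c$ that send the integrand of $Y$ to that of $X$. They also give a measurable $G$ with $\|G\|\le1$ and $GX^\tau=Y^\tau$. Thus (7) has a nonzero solution. ∎

## 4 Applications in linear quadratic problem

Consider the controlled system and criterion

$$x_{k+1}=x_k+(D_ku_k+\sigma_k)w_k,\qquad J(u)=\frac12\,\mathbb E\Big[\langle Gx_N,x_N\rangle+\sum_{k=0}^{N-1}\langle R_ku_k,u_k\rangle\Big],$$

with $x_0\in\mathbb R^n$ given. The processes $u,\sigma$ are predictable and square integrable. The matrices $D_k,R_k,R_k^{-1}$ are predictable and bounded, and $G$ is bounded and $\mathcal F_{N-1}$-measurable. The weights $G,R_k$ are symmetric and may be indefinite, so zero-sum games are included.

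**Problem (LQ).** Find the stationary points of $J$.

Differentiating $J$ gives the Hamiltonian system, which consists of the state equation and

$$y_k=y'_{k+1},\qquad y_N=Gx_N,\qquad R_ku_k+D_k^\top\mathbb E[y_{k+1}w_k\mid\mathcal F_{k-1}]=0.$$

This is an inhomogeneous version of (3) with $S_k=-D_kR_k^{-1}D_k^\top$. Every symmetric matrix has this form. Moreover, $S_k$ is compatible with $\mathcal K$ exactly when the following holds.

**Assumption 3.** For every $k$, almost surely, $R_k+D_k^\top PD_k$ is invertible for all $P\in\mathcal K$.

For $P_-<P_+$, write $(P_-,P_+)=\{P\in\mathbb S^n:P_-<P<P_+\}$.

**Theorem 4.** *Let $\mathcal K$ be a nonempty bounded convex open subset of $\mathbb S^n$. The following are equivalent.*

*(a) For $N=2$ and coin noise, Problem (LQ) has at most one solution for all deterministic $D_k,R_k$ satisfying Assumption 3 and all $\mathcal K$-valued $G=G(w_1)$.*

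*(b) There are $P_-<P_+$ such that $\mathcal K\subset(P_-,P_+)$ and every symmetric matrix compatible with $\mathcal K$ is compatible with $(P_-,P_+)$.*

*(c) For every $N$ and every noise, Problem (LQ) has exactly one solution whenever Assumption 3 holds and $G$ takes values in a compact subset of $\mathcal K$.*

**Proof.** Given $P_-<P_+$, put

$$q(x,y)=\big\langle y-P_-x,\ (P_+-P_-)^{-1}(P_+x-y)\big\rangle.\tag{15}$$

Let $A=((P_+-P_-)/2)^{1/2}$, $\tilde x=Ax$ and $\tilde y=A^{-1}\big(y-\tfrac12(P_++P_-)x\big)$. In these coordinates the interval becomes $(-I,I)$, and $q=(|\tilde x|^2-|\tilde y|^2)/2$. If $|\tilde y|<|\tilde x|$, a scalar multiple of a symmetric orthogonal matrix sends $\tilde x$ to $\tilde y$ and lies in $(-I,I)$. Therefore

$$\mathcal C\big((P_-,P_+)\big)=\{q>0\}.\tag{16}$$

Thus (b) implies (c) by Lemma 3, with $h$ chosen small and the sources $\sigma_k$ rescaled. Clearly (c) implies (a). It remains to prove that (a) implies (b).

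*Step 1: convexity of the compatible set.* Write $\mathcal C=\mathcal C(\mathcal K)$ and

$$[(x,y),(x',y')]=\langle x,y'\rangle-\langle y,x'\rangle.$$

Let $\mathcal N$ be the family of Lagrangian subspaces for this symplectic form that miss $\mathcal C$. For each $P\in\mathcal K$, its members are exactly the spaces

$$\{(x,y):x=S(y-Px)\},\qquad S\in\mathcal S_P:=(\mathcal K-P)^\circ\cap\mathbb S^n.\tag{17}$$

The set $\mathcal S_P$ is closed because $\mathcal C$ is open. It is bounded because $\mathcal K-P$ contains a ball about zero. It has $0$ in its interior because $\mathcal K$ is bounded.

If $S\in\mathcal S_P$, then $tS\in\mathcal S_P$ for $0\le t\le1$, and $I+tPS$ is invertible for all but finitely many $t$. Hence the graphs $\operatorname{gr}^*S$ of symmetric compatible matrices are dense in $\mathcal N$. By (a), (12) and openness of $\mathcal C$,

$$\text{no vectors }e,d\text{ lying in members of }\mathcal N\text{ satisfy }e\pm d\in\mathcal C.\tag{18}$$

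Let $S_0,S_1\in\mathcal S_P$, and use the coordinates $(x,y-Px)$. Each vector of the space associated with $(S_0+S_1)/2$ has the form $e+d$, where $e=(S_0u,u)$ and $d=(S_1u,u)$. The difference $e-d$ lies in $\operatorname{gr}P$, so it belongs to $\mathcal C$ or is zero. In the first case (18) gives $e+d\notin\mathcal C$. In the second, $e+d=2e\notin\mathcal C$. Hence each $\mathcal S_P$ is convex.

The shear $(x,y)\mapsto(x,y-Px)$ preserves the symplectic form. We may therefore assume $0\in\mathcal K$, and we write $\mathcal S=\mathcal S_0$.

*Step 2: contact vectors.* Let $S$ be a boundary point of $\mathcal S$ with a unique supporting hyperplane, and let $H\in\mathbb S^n\setminus\{0\}$ be its normal. By compactness, $\det(I-SP_*)=0$ for some $P_*\in\overline{\mathcal K}$.

We claim that $\operatorname{gr}^*S\cap\operatorname{gr}P_*$ is a line. Let $(x,y)$ be a nonzero vector in this intersection. The affine space $\{S'\in\mathbb S^n:S'y=x\}$ misses the interior of $\mathcal S$. Otherwise, a small perturbation of an interior $S'$ would send $Px$ to $x$ for some $P\in\mathcal K$ near $P_*$. This affine space therefore lies in the supporting hyperplane, which gives $\langle Ha,a\rangle=0$ for all $a\perp y$. If the intersection had dimension at least two, every $a$ would be orthogonal to some such $y$. This would force $H=0$.

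Call a vector $v=(x,y)$ spanning this line a *contact vector*. Fix $P\in\mathcal K$, and put $y_P=y-Px\neq0$. The function

$$S'\mapsto\det\big(I-S'(P_*-P)\big)$$

is nonnegative on $\mathcal S_P$, by connectedness of $\mathcal K$. It vanishes at the matrix representing $\operatorname{gr}^*S$ in (17). There the matrix inside the determinant has corank one, with right null vector $x$ and left null vector $y_P$. By the adjugate formula, the gradient is a nonzero multiple of $y_Py_P^\top$.

Since $\mathcal S_P$ is convex, there is a sign $\varepsilon$ such that

$$\varepsilon\big(\langle x,y_P\rangle-\langle S'y_P,y_P\rangle\big)\ge0\qquad(S'\in\mathcal S_P).\tag{19}$$

As $0$ is interior, $\varepsilon\langle x,y_P\rangle>0$. By connectedness, $\varepsilon$ does not depend on $P$. We call it the sign of $v$.

A convex body is the intersection of its supporting half-spaces at the boundary points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). Hence

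$$\mathcal S=\big\{S\in\mathbb S^n:\ \varepsilon\big(\langle x,y\rangle-\langle Sy,y\rangle\big)\ge0\text{ for every contact vector }(x,y)\text{ with sign }\varepsilon\big\}.\tag{20}$$

*Step 3: contact vectors of equal sign are symplectically orthogonal.* Let $v'=(x',y')$ be another contact vector, arising from a pair $(S',P')$. The eigenvalue $1$ of $P'S'$ has a one-dimensional eigenspace, with right eigenvector $y'$ and left eigenvector $x'$. It is simple, since $\langle x',y'\rangle\ne0$. Therefore

$$\lim_{t\uparrow1}\,(1-t)\,S'(I-tP'S')^{-1}=\frac{x'x'^\top}{\langle x',y'\rangle}.$$

For $0\le t<1$ we have $tP'\in\mathcal K$, and $S'(I-tP'S')^{-1}\in\mathcal S_{tP'}$ represents $\operatorname{gr}^*S'$. Insert this matrix in (19), multiply by $1-t$, and let $t\uparrow1$. We obtain

$$-\,\varepsilon\,\frac{[v,v']^2}{\langle x',y'\rangle}\ge0.$$

If $v$ and $v'$ have the same sign, this forces $[v,v']=0$.

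For each sign $\varepsilon$, the $y$-components of the contact vectors of that sign span $\mathbb R^n$. Indeed, if $a\ne0$ were orthogonal to all of them, (20) would give $t\varepsilon aa^\top\in\mathcal S$ for all $t>0$, contradicting boundedness.

The contact vectors of sign $\varepsilon$ thus span an isotropic space that projects onto the $y$-space. This space must be $\operatorname{gr}^*S_\varepsilon$ for some $S_\varepsilon\in\mathbb S^n$. Now (20) gives

$$\{S:S_-\le S\le S_+\}\subset\mathcal S.\tag{21}$$

*Step 4: equality in (21).* For a contact vector $v$ of sign $\varepsilon$ and $t\ge0$, consider the symplectic map

$$u\mapsto u+t\varepsilon[v,u]\,v.$$

It sends each member of $\mathcal N$ to a member of $\mathcal N$. To see this, fix $P\in\mathcal K$ and represent the member by $S'\in\mathcal S_P$. The induced map on the coordinate $y-Px$ has determinant

$$1+t\varepsilon\big(\langle x,y_P\rangle-\langle S'y_P,y_P\rangle\big)\ge1,$$

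by (19). So the image is transversal to $\operatorname{gr}P$ for every $P\in\mathcal K$.

Choose contact vectors $v_i=(S_\varepsilon y_i,y_i)$ of sign $\varepsilon$ with $Y=\sum_iy_iy_i^\top>0$. By Step 3, the composition of their maps is $u\mapsto u+t\varepsilon\sum_i[v_i,u]v_i$. Apply it to $\operatorname{gr}^*S$ with $S\in\mathcal S$. The image is transversal to $\operatorname{gr}0$, so

$$I+t\varepsilon Y(S_\varepsilon-S)\ \text{ is invertible for all }t\ge0.$$

Hence $\varepsilon(S_\varepsilon-S)\ge0$, and equality holds in (21).

*Step 5: the interval.* Since $0$ is interior to $\mathcal S$, we have $S_-<0<S_+$. Put $P_\pm=S_\pm^{-1}$. For $P\in\mathcal K$, the matrices $I-tS_\pm P$ are invertible for all $t\in[0,1]$. This gives $P_-<P<P_+$.

For $S\in\mathcal S$, put $A_1=S-S_-\ge0$ and $A_2=S_+-S\ge0$. Substitution in (15) gives

$$q(Sy,y)=-\big\langle A_1(A_1+A_2)^{-1}A_2\,y,\ y\big\rangle\le0,$$

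because the parallel sum of two nonnegative matrices is nonnegative. By (16), every member of $\mathcal N$ misses $\mathcal C((P_-,P_+))$. Undoing the shear proves (b). ∎

**Remark 4.** Entrywise bounds do not satisfy (b). Let $n\ge2$ and $\mathcal K=\{P\in\mathbb S^n:|P_{ij}|<1\text{ for all }i,j\}$. If $\mathcal S$ were an order interval, invariance under signed permutations would give $S_+=sI$. Since $\operatorname{diag}(1,0,\dots,0)\in\mathcal S$, we would have $s\ge1$, and so $I\in\mathcal S$. But the matrix with all entries $1/n$ lies in $\mathcal K$ and has eigenvalue $1$. Thus Assumption 3 does not ensure uniqueness for this class, even over two periods.

## 5 Conclusion

For open convex sets of terminal slopes whose compatible set has nonempty interior, we have determined when the one-step necessary condition guarantees short-time solvability. It does so exactly when it is a monotonicity condition for a quadratic form. For bounded open convex sets of symmetric terminal weights, the corresponding conditions are exactly those of order intervals.

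These theorems classify conditions on families of equations. They do not assert that every individual solvable FBSΔE is monotone. Our counterexamples for Theorem 1 use coin or Brownian noise, and we have not treated an arbitrary prescribed noise law. It also remains open to determine the exact threshold $c_*$ for a given non-Euclidean norm.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Antonelli, F. (1993). Backward-forward stochastic differential equations. *Ann. Appl. Probab.* 3.

Buekenhout, F. (1969). Ensembles quadratiques des espaces projectifs. *Math. Z.* 110.

Burkholder, D. L. (1991). Explorations in martingale theory and its applications. *Lecture Notes in Math.* 1464.

Chen, R., Zhang, Q. (2026). Fully coupled nonlinear forward-backward stochastic difference equations: spectral contraction and infinite-horizon maximum principle. arXiv:2609.11354.

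Hu, Y., Peng, S. (1995). Solution of forward-backward stochastic differential equations. *Probab. Theory Related Fields* 103.

Ji, S., Liu, H. (2024). Solvability of one kind of forward-backward stochastic difference equations. *Comm. Statist. Theory Methods* 53.

Keyworth, M. (2026). A class of coupled forward-backward systems under general filtrations. arXiv:2611.27662.

Kwapień, S. (1972). Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* 44.

Latała, R. (1999). On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publ. 34.

van Limbeek, W., Zimmer, A. (2019). Rigidity of convex divisible domains in flag manifolds. *Geom. Topol.* 23.

Ma, J., Wu, Z., Zhang, D., Zhang, J. (2015). On well-posedness of forward-backward SDEs: a unified approach. *Ann. Appl. Probab.* 25.

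Ma, J., Yong, J. (1999). *Forward-Backward Stochastic Differential Equations and Their Applications*. Lecture Notes in Math. 1702.

Ma, X., Li, X., Meng, Q. (2025). Infinite horizon fully coupled nonlinear forward-backward stochastic difference equations and their application to LQ optimal control problems. arXiv:2501.04603.

Marchaud, A. (1936). Les surfaces du second ordre en géométrie finie. *J. Math. Pures Appl.* 15.

Niu, Z., Meng, Q., Li, X., Tang, M. (2024). Fully coupled nonlinear FBSΔEs: solvability and LQ control insights. arXiv preprint.

Peng, S., Wu, Z. (1999). Fully coupled forward-backward stochastic differential equations and applications to optimal control. *SIAM J. Control Optim.* 37.

Pisier, G. (1986). *Factorization of Linear Operators and Geometry of Banach Spaces*. CBMS 60.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Xu, J., Zhang, H., Xie, L. (2018). General linear forward and backward stochastic difference equations with applications. *Automatica* 96.

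Yong, J. (1997). Finding adapted solutions of forward-backward stochastic differential equations: method of continuation. *Probab. Theory Related Fields* 107.

Yu, Z. (2022). On forward-backward stochastic differential equations in a domination-monotonicity framework. *Appl. Math. Optim.* 85.

Yuan, Y. (1990). On a subproblem of trust region algorithms for constrained optimization. *Math. Programming* 47.

Zheng, Y., Meng, Q., Tang, M. (2026). Fully coupled nonlinear mean-field FBSΔEs: solvability and an LQ buffer-adjustment illustration. arXiv:2610.02467.
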